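# BYZANTINE-ROBUST FEDERATED BILEVEL LEARNING WITHOUT LIPSCHITZ HESSIANS: A $\sqrt d$ ERROR FLOOR AND THE COST OF REMOVING IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for Byzantine-robust federated bilevel optimization with a strongly convex lower level are dimension-free. They assume a Lipschitz lower-level Hessian, even when the algorithm uses only gradients. We determine what is achievable without that assumption. Let $d$ be the upper-level dimension, $\delta$ the Byzantine fraction, and $\zeta_g$ the per-client lower-level gradient dissimilarity.

For smooth hyperobjectives, identical upper-level objectives, and errors below a constant, the least attainable squared hypergradient norm is $\Theta(\delta\zeta_g)$. With polynomially many oracle calls it is $\widetilde\Theta(\delta\zeta_g\sqrt d)$, provided that $d$ and the number of Byzantine clients exceed a constant times the logarithm of the budget. The lower bound covers every algorithm, even with exact derivatives of all orders and a strongly convex hyperobjective.

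For Goldstein stationarity at a fixed small accuracy and radius, we also determine the logarithm of the query complexity, up to constant factors and an additive logarithmic term. With fixed heterogeneity and between $d$ and $\mathrm{poly}(d)$ clients, a small constant Byzantine fraction raises the complexity from polynomial to $\exp(\Theta(\sqrt d))$. In this setting, a polynomial budget suffices exactly when $\delta=\mathcal O(\sqrt{\log d/d})$.

## 1 INTRODUCTION

In Byzantine-robust federated bilevel optimization (FBO), a server works with $n$ clients, of which up to $b=\delta n<n/2$ may behave arbitrarily. The goal is defined by the unknown honest set $\mathcal H$, of size $n_h$:

$$\min_{x\in\mathbb R^d}\ \Phi(x):=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x):=\arg\min_{y\in\mathbb R^{d_y}}\frac1{n_h}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

Our starting point is the work of Anonymous (2027). Its methods `FOBFBL` and `FOBFBL-M` solve (1) up to a dimension-free error floor using gradients alone. That floor depends on the Lipschitz constant $l_{g,2}$ of the lower-level *Hessian*, and every bilevel method in that paper's comparison table needs such a constant. It is infinite for the Huber and squared hinge losses, and large for close smooth approximations of them.

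A first-order method never evaluates a Hessian, so one might expect a better analysis to remove this dependence. We show that the assumption is not needed for a dimension-free floor to *exist*, but is needed to *reach* one with a polynomial budget. Write $\ell:=\log(1/\delta)$. Table 1 summarizes the floors, and our contributions are as follows.

- **A dimension-dependent lower bound.** If $Q\ge n$ and $\log Q\lesssim\min\{d,b\ell\}$, every algorithm making $Q$ oracle calls has worst-case squared hypergradient norm $\Omega(\min\{1,\delta\zeta_g\sqrt{d\ell}/\log Q\})$. The honest objectives differ only by linear terms, and the Byzantine clients simply follow the protocol on other objectives (Theorem 1).
- **Matching floors.** A polynomial first-order method matches this bound up to a factor $\log Q$ (Theorem 3). With an unrestricted budget, the factor $\sqrt d$ disappears, and the resulting floor is optimal up to constants (Theorems 2 and 4). These statements hold for errors below a constant. They extend to nonsmooth $\Phi$ under Goldstein stationarity with radius $\rho$ and accuracy $\varepsilon\gtrsim\rho$.
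- **The query complexity between the two floors.** For fixed small $\varepsilon\gtrsim\rho$ above the unrestricted floor, the logarithm of the query complexity is of order
$$\min\Big\{b\ell,\ \frac{\delta\zeta_g}{\rho\varepsilon}\sqrt{d\ell}\Big\},$$
up to an additive logarithmic term (Theorem 4). This gives the $\exp(\Theta(\sqrt d))$ law and the threshold $\delta\asymp\sqrt{\log d/d}$ (Corollary 2).

Table 1: Floors on $\|\nabla\Phi\|^2$ for smooth $\Phi$ and identical upper-level objectives.

| Result | Needs $l_{g,2}$ | Oracle calls | Floor |
|---|---|---|---|
| `FOBFBL-M` (Anonymous, 2027) | yes | polynomial | $\mathcal O(\kappa\lambda^2\zeta_g^2+C_{\rm lag}^2/\lambda^2)$ |
| Upper bound (Corollary 1) | no | polynomial | $\mathcal O(\delta\zeta_g\sqrt d)$ |
| Lower bound (Theorem 1) | no | $Q$ | $\Omega(\delta\zeta_g\sqrt{d\ell}/\log Q)$ |
| Both bounds (Theorem 2, Corollary 1) | no | unrestricted | $\Theta(\delta\zeta_g)$ |

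In the first row, $\kappa$ is the robustness coefficient, $\lambda$ is a fixed multiplier, and $C_{\rm lag}$ grows linearly in $l_{g,2}$. The other rows assume a floor below a constant. The third also assumes $Q\ge n$ and $\log Q\lesssim\min\{d,b\ell\}$.

### 1.1 Related Work

**Byzantine robustness.** In single-level learning, the optimal floor is dimension-free and attainable with polynomially many gradients. It is of order $\delta\zeta^2$ under mean-square dissimilarity (Karimireddy et al., 2022; Shi et al., 2025), and $\delta^2\zeta^2$ under the per-client bound used here (Murata et al., 2024). For FBO, Li et al. (2026) give second-order methods and, under their own assumptions, a lower bound that involves neither the dimension nor the budget. Our distance filter is of the kind used by Alistarh et al. (2018) and Murata et al. (2024). Its randomized refinement applies Maurey's sampling argument (Pisier, 1981).

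**First-order bilevel optimization.** We use the Lagrangian hypergradient of Kwon et al. (2023). Its stochastic complexity is now well understood under Lipschitz Hessians or higher smoothness (Chen et al., 2025; Gu et al., 2026; Wu et al., 2026). The lower bounds of Kwon et al. (2024) and Gu et al. (2026) confine useful information to a neighborhood of $y^\star(x)$ and mask it with noise. We borrow the localization. Our oracles are exact, and the information is masked by uncertainty about who is honest.

**Nonsmooth optimization with inexact oracles.** The closest algorithmic work is by Kornowski et al. (2024). They find Goldstein stationary points (Zhang et al., 2020) of constrained bilevel problems by combining inexact values with the online-to-nonconvex conversion of Cutkosky et al. (2023). Our polynomial method adapts this scheme, with the spherical estimator of Flaxman et al. (2005) and Shamir (2017).

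Dimension-dependent limits for erroneous *value* oracles are known in convex optimization (Singer & Vondrák, 2015; Risteski & Li, 2016). We use their hidden-direction idea and the soft projection of Carmon et al. (2020). Their bounds do not apply to (1), because a Byzantine client cannot alter honest reports and one exact gradient can reveal a hidden direction.

## 2 PRELIMINARIES

**Problem formulation.** Let $f$ and $g$ be the honest averages in (1), and let $\Phi_*:=\inf\Phi$. The server knows an integer $b<n/2$ with $n-n_h\le b$, and $\delta:=b/n$. Byzantine clients may collude. They may see all objectives, all messages, and all random draws made so far.

**Algorithms.** An algorithm with *budget* $Q$ is a randomized protocol that accesses the objectives only through oracle calls and prescribes at most $Q$ calls in total. Computation and communication are unrestricted, and the constants of Section 4.1 are known. In our lower bounds, a call may return the exact value and all derivatives of a client's objectives at a point. Our algorithms use only stochastic gradients.

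**Stationarity.** Without second-order regularity, $\Phi$ is locally Lipschitz but may be nondifferentiable. Let $\partial\Phi$ be its Clarke subdifferential.

**Definition 1** (Goldstein stationarity)**.** *A point $x$ is $(\rho,\varepsilon)$-stationary if*
$$\|\nabla\Phi(x)\|_\rho:=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|x'-x\|\le\rho}\partial\Phi(x')\Big)\le\varepsilon .$$

**Definition 2** (Query complexity)**.** *$Q^\star$ is the least $Q\ge n$ for which some algorithm with budget $Q$ returns a $(\rho,\varepsilon)$-stationary point with probability at least $2/3$. This must hold for every $d_y$, every instance satisfying Assumptions 1–5, and every Byzantine strategy.*

## 3 METHODOLOGY

A step that decreases $\Phi$ by order $\rho\varepsilon$ can be *verified* from lower-level solutions of that accuracy, in any dimension. *Finding* such a step is harder. Our algorithms therefore run randomized trials and keep a step only after verifying it.

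### 3.1 Robust Primitives and a Local Model

With the constants of Section 4.1 and a sufficiently small constant $c_1$, set
$$L_*:=l_{g,1}/\mu_g,\qquad G:=L_*(l_{f,0}+1),\qquad D:=\rho/4,\qquad \nu:=c_1\rho\varepsilon^5/\sqrt d .$$

In each round the server broadcasts a point, and client $i$ reports a minibatch gradient $m_i$ of $f_i$ or of $g_i$. Batches are large enough to make honest reports $\nu$-accurate. Let $\zeta$ be $\zeta_f+2\nu$ or $\zeta_g+2\nu$, respectively, and define
$$S:=\big\{i:\ \#\{j:\|m_j-m_i\|\le2\zeta\}\ge n-b\big\},\qquad \mathsf{Filter}:=\bar m_S:=\frac1{|S|}\sum_{i\in S}m_i .$$

A second rule tries to subtract the Byzantine contribution that survives the filter. After receiving the reports, it draws $j$ uniformly from $\{0,\dots,2k\}$ and $i_1,\dots,i_j$ independently and uniformly from $S$. It returns
$$\mathsf{Guess}_k:=\bar m_S-\frac\delta k\sum_{t=1}^j(m_{i_t}-\bar m_S).$$
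Both rules return $0$ if $S$ is empty.

Let $y_\theta(x):=\arg\min_y\{g(x,y)+\langle\theta,y\rangle\}$. The routine $\mathsf{Solve}(x,\theta)$ starts at $y^0$ and takes $J=\Theta(\log(\Delta/(\varepsilon\nu)))$ steps
$$y\leftarrow y-\big(\widehat\nabla_yg(x,y)+\theta\big)/l_{g,1},\tag{2}$$
where $\widehat\nabla g$ comes from $\mathsf{Filter}$. We write $\mathsf{Solve}(x)$ when $\theta=0$.

At a center $x$, the server filters the reports of $\nabla f_i(x,\mathsf{Solve}(x))$ and obtains $(a,v)\in\mathbb R^d\times\mathbb R^{d_y}$. This defines a local model and its smoothing,
$$\Psi(x'):=\langle a,x'\rangle+\langle v,y^\star(x')\rangle,\qquad \bar\Psi(x'):=\mathbb E\,\Psi(x'+D\xi),$$
where $\xi$ always denotes a uniform point of the unit ball. Fixing $(a,v)$ before any search direction is drawn prevents the upper-level error from being amplified by $\sqrt d$. The Lagrangian of the model is
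$$\mathcal L(x'):=\langle a,x'\rangle+\min_y\{\langle v,y\rangle+\lambda g(x',y)\}-\lambda\min_zg(x',z).$$

### 3.2 The Proposed Algorithms

**Algorithm 1** Verified descent

**Require:** an estimator with scale $V$, integers $K,T,N_0$, and $M=\lceil144V^2/\varepsilon^2\rceil$.

Set $x\leftarrow x^0$. Repeat steps 1–4 at most $K$ times, then return $x$.

1. Compute $(a,v)$ at $x$.
2. If $\|a\|>2G$, set $x\leftarrow x-Da/\|a\|$ and start the next repetition.
3. Run up to $T$ trials of the following form.
   - Set $x_1=x$ and $w_1=0$.
   - For $t=1,\dots,M$, set $x_{t+1}=x_t+(D/M)w_t$ and obtain $h_t$ from the estimator. Let $w_{t+1}$ be the projection of $w_t-h_t/(V\sqrt M)$ onto the unit ball.
   - Draw fresh $\xi_1,\dots,\xi_{N_0}$ and compute
   $$\widehat E=\langle a,x_{M+1}-x\rangle+\frac1{N_0}\sum_j\big\langle v,\mathsf{Solve}(x_{M+1}+D\xi_j)-\mathsf{Solve}(x+D\xi_j)\big\rangle.$$
   - If $\widehat E\le-3\varepsilon D/16$, set $x\leftarrow x_{M+1}$ and start the next repetition.
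4. If no trial was accepted, return $x$.

We use three estimators. Each first draws $z_t$ uniformly from the segment $[x_t,x_{t+1}]$.

**(F) Finite differences.** Take $V=5G\sqrt d$. Draw $e$ uniformly from the unit sphere and set
$$h_t=a+\frac d{2D}\big\langle v,\mathsf{Solve}(z_t+De)-\mathsf{Solve}(z_t-De)\big\rangle e .$$

**(E) Guessing the honest set.** At the start of a trial, draw a uniformly random set of at most $b$ clients. Compute $h_t$ as in (F), with $\mathsf{Filter}$ replaced by the plain average over the other clients.

**(L) A randomized Lagrangian gradient.** Take $V=4G$, and set
$$\alpha:=\frac{\delta\zeta_g}{\rho\varepsilon},\quad \chi:=\min\{d,1+\alpha\sqrt{d\ell}\},\quad r_0:=\frac{\varepsilon D}{1000GM},\quad \Lambda:=r_0\sqrt{\frac\chi d},\quad \lambda:=\frac{50(l_{f,0}+1)^2}{\mu_g\varepsilon\Lambda}.$$
Let $k\ge1$ be the least power of $4$ with $k\ge C_1\alpha^2d/(\varepsilon^8\chi)$, for a sufficiently large constant $C_1$. Draw $\xi$ and $Y\sim\mathcal N(0,r_0^2I/d)$. If $\|Y\|>D$, set $h_t=0$.

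Otherwise let $z=z_t+D\xi+Y$. For $\theta\in\{0,v/\lambda\}$, compute $\hat y_\theta$ by refining $\mathsf{Solve}(z,\theta)$ in stages $j=1,\dots,\log_4k$. Stage $j$ takes $\lceil2L_*\rceil$ steps (2) using $\mathsf{Guess}_{4^j}$. Finally, using $\mathsf{Guess}_k$ for both gradients, set
$$h_t=a+\lambda\big[\widehat\nabla_xg(z,\hat y_{v/\lambda})-\widehat\nabla_xg(z,\hat y_0)\big].$$

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

**Assumption 1** (Smoothness)**.** *For honest $i$, the gradients $\nabla f_i$ and $\nabla g_i$ have Lipschitz constants $l_{f,1}$ and $l_{g,1}$, and $\|\nabla_yf_i\|\le l_{f,0}$.*

**Assumption 2** (Strong convexity)**.** *Each honest $g_i$ is $\mu_g$-strongly convex in $y$.*

**Assumption 3** (Noise)**.** *Given the past, each honest stochastic gradient is unbiased and has variance at most $\sigma^2$.*

**Assumption 4** (Dissimilarity)**.** *For honest $i$, $\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\|\nabla g_i-\nabla g\|\le\zeta_g$ everywhere.*

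**Assumption 5** (Initialization)**.** *Both $\Phi(x^0)-\Phi_*$ and $\|y^0-y^\star(x^0)\|$ are at most $\Delta$.*

Assumptions 1–4 are the first-order assumptions of Anonymous (2027). We take $\mu_g\le1/2$ and $l_{f,0},l_{f,1},l_{g,1},\Delta\ge C_0$ for a large absolute constant $C_0$. This makes room for the hard instances and costs nothing in the upper bounds.

The positive constants $c$ and $C$ depend only on $l_{f,0},l_{f,1},l_{g,1},\mu_g$. We call $\Phi$ *well-conditioned* if $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$.

### 4.2 Convergence Results

Proofs are in Appendices B and C. We write $\hat x$ for the output of an algorithm.

**Theorem 1** (Lower bound for a limited budget)**.** *Let $b\ge1$, $\rho\in(0,1]$, $Q\ge n$, and $\log Q\le c\min\{d,b\ell\}$. For every algorithm with budget $Q$, each of the following holds with probability at least $3/4$ on some noiseless instance satisfying Assumptions 1–5 with $\zeta_f=0$.*

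*(a)* $\displaystyle\|\nabla\Phi(\hat x)\|_\rho\ge c\min\Big\{1,\frac{\delta\zeta_g\sqrt{d\ell}}{\rho\log Q}\Big\}$.

*(b) $\Phi$ is well-conditioned and* $\displaystyle3(\Phi(\hat x)-\Phi_*)\ge\|\nabla\Phi(\hat x)\|^2\ge c\min\Big\{1,\frac{\delta\zeta_g\sqrt{d\ell}}{\log Q}\Big\}$.

**Theorem 2** (Lower bound for every budget)**.** *Let $b\ge1$ and $\rho\in(0,1]$. For every algorithm, each of the following holds with probability at least $1/2$ on some noiseless instance satisfying Assumptions 1–5.*

*(a)* $\|\nabla\Phi(\hat x)\|_\rho\ge c\min\{1,\delta\zeta_f+\delta\zeta_g/\rho\}$.

*(b) $\Phi$ is well-conditioned and* $\|\nabla\Phi(\hat x)\|^2\ge c\min\{1,\delta^2\zeta_f^2+\delta\zeta_g\}$.

**Theorem 3** (Polynomial algorithm)**.** *Suppose Assumptions 1–5 hold, $b\ge0$, $\rho>0$, and*
$$C\big(\rho+\delta\zeta_f+\delta\zeta_g\sqrt d/\rho\big)\le\varepsilon\le1.\tag{3}$$
*Algorithm 1 with estimator (F) returns a $(\rho,\varepsilon)$-stationary point with probability at least $2/3$. It uses $\widetilde{\mathcal O}(d\Delta/(\rho\varepsilon^3))$ rounds and $\mathrm{poly}(n,d,\Delta,\sigma,1/\rho)$ oracle calls.*

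**Theorem 4** (Query complexity)**.** *Let $b\ge1$, $\rho>0$, and*
$$C\big(\rho+\delta\zeta_f+\delta\zeta_g/\rho\big)\le\varepsilon\le c.\tag{4}$$
*With $\Gamma:=\min\{b\ell,\ \delta\zeta_g\sqrt{d\ell}/(\rho\varepsilon)\}$,*
$$c\,\Gamma\ \le\ \log Q^\star\ \le\ C\varepsilon^{-10}\Big(\Gamma+\log\frac{nd\Delta(1+\sigma)}\rho\Big).$$
*Algorithm 1 attains the upper bound with estimator (E) or (L).*

**Corollary 1** (Smooth hyperobjectives)**.** *Suppose Assumptions 1–5 hold and $\nabla\Phi$ is $L$-Lipschitz, and let $c,C$ also depend on $L$. Assume $\delta\zeta_g>0$ and $\delta\zeta_f\le c$. Each of the following is attainable with probability at least $2/3$.*

*(a) If $\delta\zeta_g\sqrt d\le c$, then $\|\nabla\Phi(\hat x)\|^2\le C(\delta^2\zeta_f^2+\delta\zeta_g\sqrt d)$ with $\mathrm{poly}(n,d,\Delta,\sigma,1/(\delta\zeta_g))$ calls.*

*(b) If $\delta\zeta_g\le c$, then $\|\nabla\Phi(\hat x)\|^2\le C(\delta^2\zeta_f^2+\delta\zeta_g)$ with finitely many calls.*

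**Corollary 2** (Tolerable Byzantine fraction)**.** *Fix all constants in Assumptions 1–5, with $\zeta_g>0$. Fix $\rho,\varepsilon$ with $0<2C\rho\le\varepsilon\le c$, for the constants in (4). Let $d\to\infty$ with $d\le n\le d^{\mathcal O(1)}$.*

*(a) There is $\delta_0>0$ such that $Q^\star=\exp(\Theta(\sqrt d))$ whenever $\delta\le\delta_0$ stays bounded away from zero.*

*(b) $Q^\star=d^{\mathcal O(1)}$ if and only if $\delta=\mathcal O(\sqrt{\log d/d})$.*

**Remark 1** (Where the exponent comes from)**.** Informally, an algorithm faces two searches. With $Q$ attempts, it can hit the honest lower-level solution to within about $\delta\zeta_g\sqrt{\ell/\log Q}$. It can also hit a direction whose correlation with the descent direction is $\sqrt{\log Q/d}$, which moves that solution by about $\rho\varepsilon\sqrt{\log Q/d}$. The descent direction becomes visible when the second length exceeds the first. This happens at $\log Q\asymp\delta\zeta_g\sqrt{d\ell}/(\rho\varepsilon)$. Estimator (L) performs both searches at once.

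**Remark 2** (Consequence for existing methods)**.** The instances in Theorem 1 are infinitely differentiable, so the theorem also covers methods that use Hessians. Their $l_{g,2}$ is finite, and our bound on it grows as $\delta\zeta_g$ shrinks (Lemma 4). There is therefore no conflict with Anonymous (2027). However, the dependence of that paper's floors on $l_{g,2}$ cannot be replaced by smoothness or a PL condition on $\Phi$, unless a factor depending on $d$ appears.

**Remark 3** (What is not tight)**.** The bounds in Theorem 4 differ by a factor $\varepsilon^{-10}$, so they match only at fixed accuracy. We have not optimized the dependence on the noise or the condition number. Algorithm 1 has inner loops and needs to know $\zeta_f$ and $\zeta_g$.

## 5 CONCLUSION

Under first-order assumptions alone, Byzantine-robust FBO has a dimension-free floor, but polynomial algorithms lose a factor of about $\sqrt d$ once there are more than logarithmically many Byzantine clients. At fixed accuracy, Theorem 4 gives the cost of closing this gap. The difficulty needs both Byzantine clients and lower-level heterogeneity: by Theorem 3, it disappears when $\delta\zeta_g=0$. The dependence of the exponent on $\varepsilon$ remains open.

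## A TECHNICAL LEMMAS

**Lemma 1** (Goldstein stationarity)**.** *If $\|\nabla\Phi(x)\|_\rho>\varepsilon$, there is a unit vector $u$ such that $\Phi(x'+tu)-\Phi(x')\le-\varepsilon t$ whenever $t\ge0$ and both points are within $\rho$ of $x$. If $\nabla\Phi$ is $L$-Lipschitz, then $\|\nabla\Phi(x)\|\le\|\nabla\Phi(x)\|_\rho+L\rho$.*

*Proof.* Let $s$ be the least-norm element of the compact convex set in Definition 1, and let $u=-s/\|s\|$. Every element $s'$ of that set has $\langle s',u\rangle\le-\|s\|$. By Lebourg's mean value theorem (Clarke, 1983), the increment equals $t\langle s',u\rangle$ for some Clarke subgradient $s'$ on the segment. For the second claim, the set lies within $L\rho$ of $\nabla\Phi(x)$. □

**Lemma 2** (Lower-level maps)**.** *Under Assumptions 1 and 2:*

*(i) $\|y_\theta(x)-y_{\theta'}(x')\|\le L_*\|x-x'\|+\|\theta-\theta'\|/\mu_g$.*

*(ii) After $j$ steps (2) from $y$ with gradient errors at most $\tau$, the distance to $y_\theta(x)$ is at most $e^{-j/L_*}\|y-y_\theta(x)\|+\tau/\mu_g$.*

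*(iii) $|\mathcal L-\Psi|\le\|v\|^2/(2\lambda\mu_g)$ everywhere. Moreover, $\mathcal L$ is $C^1$, $\|\nabla\mathcal L-a\|\le L_*\|v\|$, and*
$$\nabla\mathcal L(x)=a+\lambda\big[\nabla_xg(x,y_{v/\lambda}(x))-\nabla_xg(x,y^\star(x))\big].$$

*Proof.* Part (i) follows from the optimality conditions and the strong monotonicity of $\nabla_yg$. For (ii), an exact step contracts the distance by $1-1/L_*$, and each error adds at most $\tau/l_{g,1}$.

For (iii), we have
$$\mathcal L(x)-\Psi(x)=\min_y\big\{\langle v,y-y^\star\rangle+\lambda(g(x,y)-g(x,y^\star))\big\}.$$
This is at most $0$ and at least $\min_t\{-\|v\|t+\lambda\mu_gt^2/2\}=-\|v\|^2/(2\lambda\mu_g)$. Danskin's theorem gives the gradient formula, and (i) gives its continuity and the norm bound. □

**Lemma 3** (Aggregation error)**.** *Suppose the honest reports are within $\zeta$ of their mean $\bar m_{\mathcal H}$. Then $\|\mathsf{Filter}-\bar m_{\mathcal H}\|\le3\delta\zeta$. For $b,k\ge1$ and any fixed reports,*
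$$\mathbb P\big(\|\mathsf{Guess}_k-\bar m_{\mathcal H}\|\le18\delta\zeta/\sqrt k\big)\ge\delta^{7k}.$$

*Proof.* We have $\mathcal H\subseteq S$. Since $n-b>b$, each report in $S$ is within $2\zeta$ of an honest report, and hence within $3\zeta$ of $\bar m_{\mathcal H}$. Let $q=|S\setminus\mathcal H|$. The filter's error is at most $3\zeta q/(n_h+q)\le3\delta\zeta$.

For $i\in S$, the vectors $m_i':=m_i-\bar m_S$ have norm at most $6\zeta$ and sum to zero. Therefore
$$\bar m_{\mathcal H}=\bar m_S-\frac1{n_h}\sum_{i\in S\setminus\mathcal H}m_i'.$$
Let $j^*=\lfloor qk/(\delta n_h)\rfloor\le2k$. Condition on the event that $j=j^*$ and all drawn indices lie in $S\setminus\mathcal H$. Then $\mathsf{Guess}_k$ has bias at most $6\delta\zeta/k$ and variance at most $72\delta^2\zeta^2/k$. By Chebyshev's inequality, its error is at most $18\delta\zeta/\sqrt k$ with conditional probability at least $1/2$.

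Put $t=j^*/(2k)\in[0,1]$. We have $q/|S|\ge q/(2n_h)\ge\delta t$ and $t^t\ge1/2$, with $0^0=1$. The overall probability is thus at least
$$\frac{(\delta t)^{2kt}}{2(2k+1)}\ge\delta^{2k}4^{-k}8^{-k}\ge\delta^{7k}.\qquad\square$$

## B ANALYSIS OF THE LOWER BOUNDS

Symbols introduced in this appendix are local to it.

### B.1 Auxiliary Lemmas

Let $\phi(z):=\sqrt{1+\|z\|^2}$, and for a unit vector $u\in\mathbb R^d$ let $\phi_u(z):=\langle u,z\rangle/\phi(z)$. For parameters $0<r\le\beta\le R$, define
$$A(x):=\beta\phi(x/R),\qquad B_u(x):=-\beta\phi_u(x/R).$$
Fix a $C^\infty$ function $\vartheta$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $P\in\{A,B_u\}$ and $w$ of any dimension, define
$$W_P(x,w):=-c_0P(x)\,w_1\,\vartheta\Big(\frac{\|w\|^2}{P(x)^2+r^2}\Big).$$
This term moves the lower-level solution by $c_0P(x)$ and is invisible outside a small ball.

**Lemma 4** (Localized coupling)**.** *There are absolute constants $c_0\in(0,1/12]$ and $C_2$ such that:*

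*(i) $W_P$ is $C^\infty$, with $\|\nabla^2_{ww}W_P\|\le1/2$, $\|\nabla^2W_P\|\le C_2$, and $\|\nabla^3W_P\|\le C_2/r$.*

*(ii) $W_P(x,w)=0$ whenever $\|w\|^2\ge P(x)^2+r^2$.*

*(iii) $w\mapsto\frac12\|w\|^2+W_P(x,w)$ is minimized at $c_0P(x)e_1$.*

**Lemma 5** (Hard hyperobjectives)**.** *Suppose $\phi_u(x/R)\le c_0/4$.*

*(a) If $\Phi=c_0(A+B_u)+\mathrm{const}$ and $R=28\rho$, then $\|\nabla\Phi(x)\|_\rho\ge c_0\beta/(4R)$.*

*(b) If $\Phi=\frac12\|\cdot\|^2+c_0B_u+\mathrm{const}$ and $R=\sqrt\beta$, then $\Phi$ is well-conditioned and $\|\nabla\Phi(x)\|^2\ge c_0^2\beta/4$.*

*In both cases, $\Phi(0)-\Phi_*\le\beta$.*

**Lemma 6** (Hidden honest mean)**.** *Let $p=\lfloor1/\delta\rfloor$, let $1\le k\le b$ be an integer, and let $r\le\delta\zeta_g/(32\sqrt k)$. There are fixed vectors $s^0,s_1,\dots,s_n\in\mathbb R^{kp}$ and a random set $\mathcal B$ of at most $b$ clients with the following properties. The mean $\bar s$ of $\{s_i:i\notin\mathcal B\}$ always satisfies $\|s_i-\bar s\|\le\zeta_g$ and $\|\bar s-s^0\|\le8r$. For every fixed $w$,*
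$$\mathbb P(\|w-\bar s\|\le2r)\le p^{-k/4}.$$

### B.2 Proof of Theorem 1: Limited Budget

Assume $\zeta_g>0$, since otherwise there is nothing to prove. Set
$$\gamma=\sqrt{2\log(32Q)/d},\qquad k=\lceil4\log(8Q)/\log p\rceil,\qquad \beta_0=\frac{\delta\zeta_g}{32\gamma\sqrt k}.$$
We have $p\ge2$, $\log p\ge\ell/2$, and $\log Q\ge\log n\ge\ell$. Hence $k\le C\log Q/\ell$. The hypothesis on $Q$ gives $k\le b$ and $\gamma\le c_0/4$. Also,
$$\beta_0\ge c\,\delta\zeta_g\sqrt{d\ell}/\log Q.\tag{5}$$
For (a), take $R=28\rho$ and $\beta=\min\{R,\beta_0\}$. For (b), take $\beta=\min\{1,\beta_0\}$ and $R=\sqrt\beta$. In both cases, let $r=\gamma\beta$.

**The instance.** Draw $\mathcal B$ from Lemma 6 and, independently, a uniform unit vector $u$. Write $y=(y_0,w)\in\mathbb R\times\mathbb R^{kp}$, and define
$$g_i^\circ(x,y)=\tfrac12y_0^2+W_A(x,y_0)+\tfrac12\|w\|^2-\langle s_i,w\rangle.\tag{6}$$
An honest client $i\notin\mathcal B$ holds
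$$g_i=g_i^\circ+W_{B_u}(x,w-\bar s).$$
A Byzantine client follows the protocol using $g_i^\circ$. All clients hold $f=y_0+w_1$ in case (a), and $f=\frac12\|x\|^2+w_1$ in case (b). The starting point is $x^0=0$, $y^0=(0,s^0)$.

By Lemma 4,
$$y^\star(x)=\big(c_0A(x),\ \bar s+c_0B_u(x)e_1\big),$$
so $\Phi$ has the form in Lemma 5. Lemmas 4–6 give Assumptions 1–5. In particular, $\|y^0-y^\star(0)\|\le9\beta\le252$.

**The reference run.** Run the algorithm with every client holding $f$ and $g_i^\circ$. Its queries and output are independent of $(u,\mathcal B)$.

For fixed $z$, the spherical cap bound (Ball, 1997) gives $\mathbb P(|\phi_u(z)|>\gamma)\le2e^{-d\gamma^2/2}=1/(16Q)$. Also, $Qp^{-k/4}\le1/8$. By a union bound, both of the following hold with probability at least $3/4$:

- every query and the output satisfy $|\phi_u(x/R)|\le\gamma$;
- every query satisfies $\|w-\bar s\|>2r$.

On this event, $|B_u(x)|\le r$ at every query. By Lemma 4(ii), $g_i=g_i^\circ$ in a neighborhood of every query. By induction over the calls, the true run with the same random seeds coincides with the reference run.

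Lemma 5 and (5) now give the gradient bounds at the output. The function-gap bound follows because $\nabla\Phi$ is $3/2$-Lipschitz. Finally, some fixed $(u,\mathcal B)$ attains at least the average probability. □

### B.3 Proof of Theorem 2: Every Budget

It suffices to treat the $\zeta_g$ and $\zeta_f$ terms separately, each when it is positive. For $h>0$, give $b$ clients the scalar $s_i=h(n-b)/b$. Give $b$ other clients its negative, and give the rest $0$.

Consider two worlds, in each of which one of these two groups is Byzantine and follows the protocol on its assigned objectives. The honest means are $\bar s=\pm h$, and $|s_i-\bar s|\le2h/\delta$. Below, each client has the same objectives in both worlds. The output therefore has the same law in both.

**The $\zeta_g$ term.** Choose $R,\beta,f$ as in Appendix B.2, now with $\beta_0=\delta\zeta_g/4$. Set $r=\beta$, $h=2\beta$, and $(x^0,y^0)=0$. With scalar $w$ and $g_i^\circ$ as in (6), every client holds
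$$g_i=g_i^\circ+W_{B_u}(x,w-h)+W_{B_{-u}}(x,w+h),\qquad u=e_1.$$
The two added terms are supported on the disjoint sets $|w\mp h|\le\sqrt2\beta$. Hence Assumptions 1–5 hold as before.

In the world with $\bar s=\pm h$, the minimizer has $w=\pm h+c_0B_{\pm u}(x)$. So $\Phi$ has the form in Lemma 5, with direction $\pm u$. One of the two numbers $\phi_{\pm u}(\hat x/R)$ is nonpositive. In one of the worlds, Lemma 5 therefore applies with probability at least $1/2$.

**The $\zeta_f$ term.** Take $h=\min\{1,\delta\zeta_f/2\}$, $g_i=y^2/2$, and $f_i=\frac L2\|x\|^2-s_ix_1$, again starting at $0$. At every $x$, one of the worlds has $\|\nabla\Phi(x)\|\ge|Lx_1\mp h|\ge h$. For (a), choose $L=h/2$ and apply Lemma 1. For (b), choose $L=1$. The initial gap is at most $1$ in both cases. □

### B.4 Proofs of the Auxiliary Lemmas

**Proof of Lemma 4.** The function $\psi(w,t,r)=t\,w_1\vartheta(\|w\|^2/(t^2+r^2))$ is positively homogeneous of degree two. On the set $\{t^2+r^2=1,\ \|w\|\le1\}$, it is a fixed smooth function of $(w_1,\|w\|^2,t,r)$. Its derivatives there are bounded independently of the dimension, and they vanish for $\|w\|>1$. Thus, for an absolute constant $K_0$,
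$$\|\nabla^j\psi\|\le K_0(t^2+r^2)^{(2-j)/2},\qquad j=1,2,3.$$

Similarly, homogeneity of the Euclidean norm gives $\|\nabla^j\phi\|=\mathcal O(\phi^{1-j})$ for $j\le4$. Since $\phi_u=\partial_u\phi$ and $r\le\beta\le R$, both choices of $P$ satisfy
$$\|\nabla P\|\le1,\qquad\|\nabla^2P\|=\mathcal O(1/R),\qquad\sqrt{P^2+r^2}\,\|\nabla^jP\|=\mathcal O(R^{2-j})\quad(j=2,3).$$
The chain rule gives (i), with $c_0=\min\{1/12,1/(2K_0)\}$.

Part (ii) is immediate. For (iii), the cutoff equals $1$ near $c_0P(x)e_1$. So the gradient of the strongly convex objective vanishes at that point. □

**Proof of Lemma 5.** Write $z=x/R$, $s=1/\phi(z)$, $\pi=sz$, and $t=\phi_u(z)$. Then $t^2\le\|\pi\|^2=1-s^2$, and
$$\nabla\phi=\pi,\quad\nabla^2\phi=s(I-\pi\pi^\top),\quad\nabla\phi_u=s(u-t\pi),$$
$$\nabla^2\phi_u=s^2(3t\pi\pi^\top-tI-u\pi^\top-\pi u^\top).$$
In particular, $\|\nabla^2\phi\|\le1$, $\|\nabla\phi_u\|\le1$, and $\|\nabla^2\phi_u\|\le6$.

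(a) Expanding the square gives
$$\|\nabla\phi-\nabla\phi_u\|^2=1-2s^3t-s^2t^2(1+s^2).$$
This is at least $3/8$ for $0\le t\le1/4$. For $t\le0$, it is at least $1-2s^2(1-s^2)\ge1/2$. By Lemma 1,
$$\|\nabla\Phi(x)\|_\rho\ge\frac{c_0\beta}R\Big(\frac12-\frac{7\rho}R\Big)=\frac{c_0\beta}{4R}.$$

(b) We have $\|c_0\nabla^2B_u\|\le6c_0\le1/2$, so $\Phi$ is well-conditioned. Also, $\nabla\Phi=\sqrt\beta\,(z-c_0\nabla\phi_u)$. If $\|z\|\ge2c_0$, the bracket has norm at least $c_0$. Otherwise $\|z\|\le1/6$, and its inner product with $u$ is
$$t/s-c_0s(1-t^2)\le0.26c_0-0.95c_0\le-c_0/2 .$$

The gap bounds follow from $\phi\ge1\ge|\phi_u|$. □

**Proof of Lemma 6.** Let $n_0=\lfloor b/k\rfloor\ge b/(2k)$, $n_h=n-kn_0$, and $h=8r/\sqrt k$. Form disjoint groups of $n_0$ clients, indexed by $(j,t)\in[k]\times[p]$. This is possible because $kpn_0\le bp\le n$.

Give group $(j,t)$ the vector $(n_hh/n_0)e_{j,t}$, and give all other clients $0$. Draw $\omega$ uniformly from $[p]^k$, and let $\mathcal B$ be the union of the groups $(j,\omega_j)$. With $s^0=h\mathbf 1$,
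$$\bar s=s^0-h\sum_je_{j,\omega_j}.$$
Thus $\|\bar s-s^0\|=8r$. Also, $\|s_i\|\le16r\sqrt k/\delta\le\zeta_g/2$, which gives the dissimilarity bound.

If two values of $\omega$ differ in $q$ coordinates, their means are at distance $h\sqrt{2q}$. If both means lie within $2r$ of $w$, then $q\le k/8$. It therefore suffices to bound the probability that $\omega$ agrees with a fixed word in $X\ge7k/8$ coordinates. For every integer $p\ge2$,
$$\mathbb E\,p^X=(2-1/p)^k\le p^{3k/5}.$$
Markov's inequality bounds the probability by $p^{(3/5-7/8)k}\le p^{-k/4}$. □

## C CONVERGENCE ANALYSIS OF ALGORITHM 1

### C.1 Auxiliary Lemmas

**Removing the noise.** Suppose the algorithm uses at most $N$ rounds, and take batches of size $1+\lceil10nN\sigma^2/\nu^2\rceil$. Consider a modified run in which any honest report with error above $\nu$ is replaced by the exact gradient. By Chebyshev's inequality and a union bound, the true and modified runs coincide with probability at least $9/10$.

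We analyze the modified run. By Lemma 3, $\mathsf{Filter}$ always estimates $\nabla f$ and $\nabla g$ within
$$\tau_f:=3\delta\zeta_f+4\nu\qquad\text{and}\qquad\tau_g:=3\delta\zeta_g+4\nu,$$
respectively. Under either (3) or (4),
$$\rho+\tau_f+\tau_g/\rho\le c'\varepsilon,\tag{7}$$
where the constant $c'$ can be made as small as needed by the choice of $C$ and $c_1$. In particular, $\|v\|\le l_{f,0}+1$.

**Lemma 7** (Local model)**.** *Assume (7), and let $x$ be the current center.*

*(i) Every call to $\mathsf{Solve}$ has error at most $2\tau_g/\mu_g$. With plain honest averages in place of $\mathsf{Filter}$, the error is at most $2\nu/\mu_g$.*

*(ii) $\Psi-\langle a,\cdot\rangle$ is $G$-Lipschitz on $\mathbb R^d$, and $\Phi-\Psi$ is $\varepsilon/100$-Lipschitz within distance $\rho$ of $x$.*

*(iii) If $x$ is not $(\rho,\varepsilon)$-stationary, there is a unit vector $u$, determined by $x$, such that $\langle\nabla\bar\Psi,u\rangle\le-0.99\varepsilon$ within distance $2D$ of $x$.*

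Call a trial *good* if $\bar\Psi(x_{M+1})-\bar\Psi(x)\le-\varepsilon D/4$. An estimator has *success rate* $p_0$ if every trial at a nonstationary center is good with probability at least $p_0$, given the past.

**Lemma 8** (Outer loop)**.** *Assume (7), and suppose the estimator has success rate $p_0$. Take*
$$K=\Big\lfloor\frac{10(\Delta+2GD)}{\varepsilon D}\Big\rfloor+1,\qquad T=\Big\lceil\frac{\log(10K)}{p_0}\Big\rceil,\qquad N_0=\lceil C\varepsilon^{-2}\log(20KT)\rceil.$$
*Then the modified run returns a $(\rho,\varepsilon)$-stationary point with probability at least $4/5$. It uses $N=\mathcal O(KT(M+N_0)J)$ rounds.*

**Lemma 9** (Finite-difference trials)**.** *Under (3), estimator (F) has success rate $1/2$. Under (4), estimator (E) has success rate $\frac12e^{-3b\ell}$.*

Within a trial at a nonstationary center, let $u$ be as in Lemma 7(iii). Let $\nabla_t$ be the average of $\nabla\bar\Psi$ over $[x_t,x_{t+1}]$.

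**Lemma 10** (A useful Lagrangian gradient)**.** *Assume (4). Given the past, the point $z$ drawn by estimator (L) satisfies*
$$\|Y\|\le D\qquad\text{and}\qquad\langle\nabla\mathcal L(z),w_t-u\rangle\ge\langle\nabla_t,w_t\rangle+3\varepsilon/4$$
*with probability at least $(\varepsilon/(60G))^2e^{-\chi}$.*

**Lemma 11** (Lagrangian trials)**.** *Under (4), estimator (L) has success rate $\exp(-C\varepsilon^{-10}(\ell+\alpha\sqrt{d\ell}))$.*

### C.2 Proofs of Theorems 3 and 4 and the Corollaries

**Theorem 3.** Combine Lemmas 8 and 9. The true run succeeds with probability at least $4/5-1/10>2/3$. We have $K=\mathcal O(\Delta/(\rho\varepsilon))$ and $M=\mathcal O(d/\varepsilon^2)$, which gives the number of rounds. The number of calls is
$$\mathcal O\big(nN(1+nN\sigma^2/\nu^2)\big).\tag{8}$$
This is polynomial in the stated parameters, since $\varepsilon\ge\rho$. □

**Theorem 4.** For the upper bound, use (E) if $\Gamma=b\ell$, and use (L) otherwise. Lemmas 9 and 11 give $\log(1/p_0)\le C\varepsilon^{-10}(\Gamma+\ell)$, where $\ell\le\log n$. Now apply Lemma 8 and (8).

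For the lower bound, let $Q\ge n$ be a successful budget. Since $\varepsilon$ is below a small constant, Theorem 1(a) forces
$$\log Q\ge c\min\{d,\ b\ell,\ \alpha\sqrt{d\ell}\}.$$
Suppose the minimum is $d$. Since $\log Q\ge\ell$ and $\alpha\le1$, we still have $\log Q\ge\sqrt{cd\ell}\ge\sqrt c\,\alpha\sqrt{d\ell}$. □

**Corollary 1.** Apply Theorem 3 with $\rho^2=\delta\zeta_g\sqrt d$, or Theorem 4 with $\rho^2=\delta\zeta_g$. In both cases take $\varepsilon=C(2\rho+\delta\zeta_f)$, and then use Lemma 1. □

**Corollary 2.** The case $b=0$ is covered by Theorem 3. Otherwise, (4) holds for all $\delta$ up to some constant $\delta_0>0$. In that range, $n\ge d$ gives $\Gamma=\Theta(\delta\sqrt{d\ell})$. This proves (a). It also shows that $Q^\star$ is polynomial if and only if
$$\delta\sqrt\ell=\mathcal O(\log d/\sqrt d).$$
This condition forces $\ell=\Omega(\log d)$, and hence $\delta=\mathcal O(\sqrt{\log d/d})$. The converse holds because $\delta\sqrt{\log(1/\delta)}$ is increasing on $(0,1/2)$. Finally, increasing $b$ enlarges the problem class, so fractions above $\delta_0$ do not admit a polynomial budget either. □

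### C.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 7.** (i) Every queried upper-level point is within $(K+3)D=\mathcal O(\Delta/\varepsilon)$ of $x^0$, and $\|\theta\|\le\|v\|$. By Lemma 2(i), the initial distance in $\mathsf{Solve}$ is $\mathcal O(\Delta/\varepsilon)$. The choice of $J$ makes the first term in Lemma 2(ii) at most $\nu/\mu_g$.

(ii) The first claim follows from Lemma 2(i). For $\|x'-x\|\le\rho$, the point $(x',y^\star(x'))$ lies in the ball of radius $(1+L_*)\rho+2\tau_g/\mu_g$ around $(x,\mathsf{Solve}(x))$. On this ball,
$$\|\nabla f-(a,v)\|\le C(\rho+\tau_f+\tau_g).$$
The map $x'\mapsto(x',y^\star(x'))$ is $(1+L_*)$-Lipschitz, so (7) gives the second claim.

(iii) By the divergence theorem, $\bar\Psi$ is $C^1$ and
$$\nabla\bar\Psi(x')=a+\frac dD\,\mathbb E\big[\langle v,y^\star(x'+De)\rangle e\big],\tag{9}$$
where $e$ is uniform on the unit sphere. Take $u$ from Lemma 1. By (ii), $\Psi$ decreases at rate at least $0.99\varepsilon$ along $u$ within distance $\rho=4D$ of $x$. Averaging over $\xi$ proves the claim. □

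**Proof of Lemma 8.** With exact lower-level solutions, $\widehat E$ would be an unbiased estimate of $\bar\Psi(x_{M+1})-\bar\Psi(x)$, with independent summands in $[-GD,GD]$. The solver errors change it by at most $4\|v\|\tau_g/\mu_g\le\varepsilon D/32$.

By Hoeffding's inequality, with probability at least $9/10$ all of the at most $KT$ estimates have error at most $\varepsilon D/16$. On this event, every good trial is accepted, and every accepted trial lowers $\bar\Psi$ by at least $\varepsilon D/8$. A move in step 2 lowers $\bar\Psi$ by at least $D(\|a\|-G)\ge\varepsilon D$.

Let $\bar\Phi(x):=\mathbb E\,\Phi(x+D\xi)\ge\Phi_*$. By Lemma 7(ii), each move lowers $\bar\Phi$ by at least $\varepsilon D/10$. The same lemma and $\mathbb E\xi=0$ give $\bar\Phi(x^0)\le\Phi(x^0)+2GD$. So $K$ moves are impossible, and the algorithm stops in step 4.

The probability that all $T$ trials at some nonstationary center fail to be good is at most $K(1-p_0)^T\le1/10$. This proves the success bound. The round count follows from the algorithm, since $\log k=\mathcal O(J)$. □

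**A common inequality.** In any trial, $\bar\Psi(x_{t+1})-\bar\Psi(x_t)=(D/M)\langle\nabla_t,w_t\rangle$. With $\eta=1/(V\sqrt M)$, the projection step gives
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta\langle h_t,w_t-u\rangle+\eta^2\|h_t\|^2.$$
Summing both relations over $t$ yields
$$\frac{\bar\Psi(x_{M+1})-\bar\Psi(x)}D\le\frac1M\sum_t\big[\langle\nabla_t,w_t\rangle-\langle h_t,w_t-u\rangle\big]+\frac V{2\sqrt M}+\frac{\sum_t\|h_t\|^2}{2VM^{3/2}}.\tag{10}$$

**Proof of Lemma 9.** Let $\mathbb E_t$ denote expectation given the history before $z_t$ is drawn. Put
$$F(e)=\langle v,y^\star(z_t+De)-y^\star(z_t-De)\rangle.$$
Then $h_t=a+\frac d{2D}(F(e)+E_t)e$. The error $E_t$ may depend on $e$, but $|E_t|\le4\|v\|\tau_g/\mu_g$.

For any fixed unit vector $u'$, we have $\mathbb E|\langle e,u'\rangle|\le1/\sqrt d$. Hence (9) and (3) give
$$\|\mathbb E_th_t-\nabla_t\|\le\frac{2\|v\|\tau_g\sqrt d}{\mu_gD}\le\frac\varepsilon{100}.$$
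The function $F$ is odd and $2GD$-Lipschitz. The Poincaré inequality on the sphere, whose spectral gap is $d-1$, gives $\mathbb EF^2\le8G^2D^2/d$. This bound is trivial for $d=1$. Therefore
$$\mathbb E_t\|h_t\|^2\le3(4G^2+2G^2d+d)\le V^2.$$

The bracket in (10) equals $\langle\nabla_t,u\rangle+\langle\nabla_t-h_t,w_t-u\rangle$. It is thus at most
$$-0.97\varepsilon+\langle\mathbb E_th_t-h_t,w_t-u\rangle.$$
The last terms are martingale differences with second moments at most $4V^2$. So the right side of (10) is at most $-0.97\varepsilon+X$, where $X\ge0$ and $\mathbb EX\le3V/\sqrt M\le\varepsilon/4$. With probability at least $1/2$ we have $X\le\varepsilon/2$, and the trial is good.

For (E), there are at most $(e/\delta)^b\le e^{3b\ell}$ sets to choose from. If the chosen set is the Byzantine set, the argument above applies with $\nu$ in place of $\tau_g$. □

**Proof of Lemma 10.** By Lemma 2(iii), $|\mathcal L-\Psi|\le\varepsilon\Lambda/100$. Both $\|\nabla\mathcal L\|$ and $\|\nabla\bar\Psi\|$ are at most $3G$.

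We compare the sampling law $\mathbb P$ with a law $\mathbb P'$ that is stretched along the unknown direction $u$. Under $\mathbb P'$, the vector $Y$ is the original Gaussian plus $s\Lambda u$, with an independent $s$ uniform on $[0,1]$. For fixed $s$, the Gaussian likelihood ratio has second moment $e^{s^2\chi}$. By convexity,
$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]\le e^\chi.\tag{11}$$
Since $\Lambda\le r_0$, we have $\mathbb E'\|Y\|\le2r_0$. Hence $\mathbb P'(\|Y\|>D)\le\varepsilon/(500G)$.

First integrate along the segment $[x_t,x_{t+1}]$:
$$\begin{aligned}\mathbb E'\langle\nabla\mathcal L(z),w_t\rangle&=\frac MD\,\mathbb E'\big[\mathcal L(x_{t+1}+D\xi+Y)-\mathcal L(x_t+D\xi+Y)\big]\\&\ge\langle\nabla_t,w_t\rangle-\frac MD\Big(\frac{\varepsilon\Lambda}{50}+4Gr_0\Big)\ \ge\ \langle\nabla_t,w_t\rangle-0.01\varepsilon.\end{aligned}$$
The first inequality replaces $\mathcal L$ by $\Psi$ and then removes $Y$ using Lemma 7(ii).

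Next integrate over $s$. This turns the derivative along $u$ into a difference quotient with step $\Lambda$. Replacing $\mathcal L$ by $\Psi$ in that quotient costs at most $\varepsilon/50$. By Lemma 7(iii),
$$\begin{aligned}\mathbb E'\langle\nabla\mathcal L(z),u\rangle&\le\mathbb E'\langle\nabla\bar\Psi(z_t+Y),u\rangle+\varepsilon/50\\&\le-0.99\varepsilon+4G\,\mathbb P'(\|Y\|>D)+\varepsilon/50\ \le\ -0.96\varepsilon.\end{aligned}$$

Let $X=\langle\nabla\mathcal L(z),w_t-u\rangle-\langle\nabla_t,w_t\rangle$. Then $|X|\le9G$ and $\mathbb E'X\ge0.95\varepsilon$. It follows that $\mathbb E'[X\mathbf 1\{\|Y\|\le D\}]\ge0.9\varepsilon$. The event $\mathcal E$ in the lemma therefore has $\mathbb P'(\mathcal E)\ge0.15\varepsilon/(9G)=\varepsilon/(60G)$. By Cauchy–Schwarz and (11), $\mathbb P(\mathcal E)\ge\mathbb P'(\mathcal E)^2e^{-\chi}$. □

**Proof of Lemma 11.** Put $\tau_j:=19(\delta\zeta_g2^{-j}+\nu)$. The random indices are drawn after the reports arrive. By Lemma 3, each call to $\mathsf{Guess}_{4^j}$ therefore has error at most $\tau_j$ with probability at least $\delta^{7\cdot4^j}$, given the past.

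The parameters $4^j$ of the calls used for one $h_t$ sum to $\mathcal O(k)$. So all these calls are accurate with conditional probability at least $e^{-Ck\ell}$. Suppose this happens.

The refinement starts with error at most $2\tau_g/\mu_g\le2\tau_0/\mu_g$. Since $\tau_{j-1}\le2\tau_j$, Lemma 2(ii) and induction bound the error after stage $j$ by
$$2e^{-2}\tau_{j-1}/\mu_g+\tau_j/\mu_g\le2\tau_j/\mu_g.$$
Here $M=\Theta(\varepsilon^{-2})$, so $\lambda\le C\sqrt{d/\chi}/(\rho\varepsilon^4)$. The choices of $k$ and $\nu$ now give
$$\|h_t-\nabla\mathcal L(z)\|\le6\lambda L_*\cdot19\big(\delta\zeta_g/\sqrt k+\nu\big)\le\varepsilon/8.$$

If the event in Lemma 10 also holds, then $\|h_t\|\le V$ and the $t$-th bracket in (10) is at most $-\varepsilon/2$. If this happens for every $t$, the right side of (10) is at most $-\varepsilon/2+\varepsilon/12$, and the trial is good. Multiplying the conditional probabilities gives
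$$\log(1/p_0)\le M\big(2\log(60G/\varepsilon)+\chi+Ck\ell\big).$$
Finally, $\chi\le1+\alpha\sqrt{d\ell}$ and $\alpha^2d\ell/\chi\le\alpha^2\ell+\alpha\sqrt{d\ell}$. Since $\alpha\le1$ and $\ell\ge\log2$, the expression in parentheses is at most $C\varepsilon^{-8}(\ell+\alpha\sqrt{d\ell})$. Multiplying by $M=\mathcal O(\varepsilon^{-2})$ completes the proof. □
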